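\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ut}{\mathsf{U}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\Reg}{\mathsf{Reg}}

\title{Budgeted Bidding in Discriminatory Auctions\\
without Duality or Importance Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main result of Golrezaei and Sahoo (2026): a bidder
with demand $M$ and budget $\rho MT$ can efficiently attain sublinear
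$\rho$-approximate regret in $T$ pay-as-bid auctions with adversarial competing
bids. The original proof builds three learners, one per feedback setting, and
couples each to a dual algorithm. We use one learner and no dual algorithm. The
learner runs exponential weights on the last observed loss of each bid,
discounted by its age, and its analysis rests on one telescoping identity. The
budget is met by bidding only in a random window of $\lfloor\rho T\rfloor$
rounds. With $k$ bid levels, the $\rho$-approximate regret is
$O(M+M^{3/2}\sqrt{\rho T\log k})$ under full information and
$O(M+M^{3/2}\sqrt{\rho kT\log k})$ under bandit feedback. The learner never
overbids, does not know the distribution of valuations, and takes $O(M^2k^2)$
time per round for any number of contexts.
\end{abstract}

\section{Introduction}

In a discriminatory, or pay-as-bid (PAB), auction, each of the $K$ highest bids
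wins one of $K$ identical units and is charged at face value. The format is used
to sell government debt and to trade electricity.

A bidder who meets such auctions repeatedly must choose among exponentially many
bid vectors, under changing valuations, and within a budget.
\citet[Theorem~4.1]{GS} proved that an efficient bidder can nevertheless earn a
$\rho$ fraction of the optimal utility, up to a sublinear term, where $\rho$ is
the normalized budget per round. Their proof develops three path-based learners.
The two bandit learners use different importance-weighted estimators, and one
also needs forced exploration. Each learner is then run on a Lagrangian against
online gradient descent. We show that the guarantee needs neither the importance
weights, nor the forced exploration, nor the Lagrangian.

\subsection{Our Contributions}

We prove their theorem, restated as Theorem~\ref{thm:GS}, in all three feedback
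settings and for all parameter values. Their statement names their primal-dual
algorithm. We establish the same guarantees with a different algorithm and make
no claim about theirs. The proofs invoke no result from online learning.

\textbf{No Budget Constraints.} For each unit and bid level, the learner
remembers the last loss it saw and shrinks it by a fixed factor every round. It
runs exponential weights on these remembered losses. The rule involves no
observation probabilities, so it makes no difference whether the context
distribution is known. Full information is the special case in which every loss
is seen in every round. One argument therefore covers all three settings
(Theorem~\ref{thm:nb}).

\textbf{With Budget Constraints.} A round costs at most $M$, so any
$\lfloor\rho T\rfloor$ rounds are affordable. A random window of that length
contains, in expectation and up to rounding, a $\rho$ fraction of the utility of
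every policy. It suffices to run the unconstrained learner in the window
(Theorem~\ref{thm:budget}).

\textbf{Efficient Implementation.} The learner stores four numbers per unit and
bid level, and it samples a bid with one dynamic program
(Theorem~\ref{thm:time}).

The shorter argument also gives better bounds; see Table~\ref{tab:compare}. In
particular, it removes the gap between known and unknown context distributions
that \citet{GS} list as an open problem.

\begin{table}[tbh]
\centering\small
\caption{The two proofs. Regret entries are leading terms for
$\epsilon\le\frac12$, without factors of $\log(1/\epsilon)$.}
\label{tab:compare}
\begin{tabular}{p{0.27\linewidth}p{0.36\linewidth}p{0.26\linewidth}}
\toprule
 & \textbf{\citet{GS}} & \textbf{This paper}\\
\midrule
Learners & Three & One\\
Bandit estimates & Importance weights & Last observed loss\\
Budget control & Primal-dual & Random window\\
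Overbidding & While exploring, if $\cD$ is unknown & Never\\
Full information & $M^{3/2}\sqrt T/\rho$ & $M^{3/2}\sqrt{\rho T}$\\
Bandit, $\cD$ known & $M^2\sqrt T/(\rho\epsilon^{3/2})$
  & $M^{3/2}\sqrt{\rho T/\epsilon}$\\
Bandit, $\cD$ unknown & $M^2T^{2/3}/(\rho\epsilon)$
  & $M^{3/2}\sqrt{\rho T/\epsilon}$\\
Time and space per round & $|\cV|M^2/\epsilon^3$; the factor $|\cV|$ is
  removable in two settings & $M^2/\epsilon^2$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Works}

\textbf{Bidding under Constraints.} The ratio $\rho$ goes back to \citet{BG},
who proved it optimal for adversarial second-price auctions. Saving money by
skipping auctions is a standard practice known as throttling; see \citet{CKK}
and \citet{Chen}. Our window is a nonadaptive form of it.

\textbf{Multi-unit Auctions.} \citet{GG} decomposed the PAB utility over units
and used this to run exponential weights in polynomial time. The closest work to
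ours is \citet{GS}, and we know of no other proof of their theorem. We take from
them the model, the idea of tracking the running sum of bids in the dynamic
program, and the idea of storing losses as affine functions of the valuation.
The sampling method is that of \citet{TW}.

\textbf{Cross Learning in Bandits.} \citet{BGMMS} introduced cross learning, in
which an observation made in one context is used in the others. For an unknown
context distribution, \citet{SZ} obtained $\widetilde O(\sqrt T)$ regret with
few arms, using epochs and rejection sampling. The reduction of \citet{EMOW} for
linear contextual bandits allows exponentially many arms and applies to the
unbudgeted problem here. Thus the exponent $1/2$ for unknown $\cD$ is not itself
new, although that route is much longer and loses factors of $M/\epsilon$ and
$\log T$.

Reusing the last observed loss is the \emph{Counting Asleep Times} estimator of
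\citet{NV}. They apply it to availability probabilities, which are constant in
time. Under semi-bandit feedback they combine it with the geometric resampling
of \citet{NB} and obtain $T^{2/3}$ regret. What we add is the discount and
Lemma~\ref{lem:bias}, which make the estimator work when the observation
probabilities move with the learner. The discount acts like the implicit
exploration of \citet{KNVM}. \citet{LT} also feed observed losses to a learner
with decaying weights, in adversarial MDPs; their decay uses estimated visiting
probabilities. Lemma~\ref{lem:hedge} consists of standard facts about Hedge
\citep{FS}, the first in the ``be the leader'' form of \citet{KV}.

\textbf{Online Learning under Resource Constraints.} The primal-dual analysis in
\citet{GS} follows \citet{CCK}. \citet{FT} refine that method and show that the
ratio $\rho$ is tight for adversarial bandits with knapsacks. The proofs of
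\citet{CCK} and \citet{GS} already compare the bidder with $\rho$ times an
\emph{unconstrained} optimum. We make that comparison directly.

\section{Model}\label{sec:model}

\textbf{Notations.} We write $[n]=\{1,\dots,n\}$, and $\lesssim$ hides an
absolute constant. Logarithms are natural. Given $\epsilon\in(0,1)$, let $G$ be
the set of multiples of $\epsilon$ in $[0,1]$, and let
$k=|G|=\lfloor1/\epsilon\rfloor+1$.

\subsection{Pay-as-Bid Auctions}

The bidder wants at most $M\le K$ units. A valuation, or \emph{context}, is a
nonincreasing vector $\vv\in[0,1]^M$, with partial sums $W_j=v_1+\dots+v_j$. The
\emph{no-overbidding} (NOB) strategies for $\vv$ are
\[
\cB_\vv=\{\bb\in G^M:\ b_1\ge\dots\ge b_M,\quad
b_1+\dots+b_j\le W_j\text{ for all }j\in[M]\}.
\]
We call $a=(j,b)\in[M]\times G$ a \emph{pair} and identify $\bb$ with its $M$
pairs $(j,b_j)$. For a function $f$ on pairs, $f(\bb)$ means
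$\sum_{a\in\bb}f(a)$.

\textbf{Allocation and Payment Rule.} Let $w^t(j,b)=1$ if $b$ beats the $j$th
smallest of the $K$ highest competing bids in round $t$, under a fixed
tie-breaking rule, and let $w^t(j,b)=0$ otherwise. The $j$th bid of $\bb$ wins,
and is charged $b_j$, exactly when $w^t(j,b_j)=1$. With cost of capital
$\alpha\in[0,1]$, the utility is
\[
\ut^t_\vv(\bb)=\sum_{j=1}^M(v_j-\alpha b_j)\,w^t(j,b_j).
\]
For $\bb\in\cB_\vv$, both the utility and the payment lie in $[0,M]$. The bidder
may also abstain, which gives utility and payment zero.

\subsection{Problem Statement}

An adversary fixes the competing bids for $T$ rounds
(Appendix~\ref{apx:adaptive} treats adaptive adversaries). In round $t$ the
bidder sees $\vv^t$, drawn independently from a distribution $\cD$ on a set
$\cV$, and submits $\bb^t$. The total payment must be at most $\rho MT$ on every
run.

Under \emph{full information} the bidder then sees the competing bids, and hence
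all of $w^t$. Under \emph{bandit feedback} the bidder sees the number $x$ of
units won. This reveals $w^t$ on the pairs of $\bb^t$, because $w^t(j,b^t_j)=1$
exactly when $j\le x$. The set $O^t$ of observed pairs and a parameter $\kappa$
are accordingly
\[
(O^t,\kappa)=\begin{cases}
([M]\times G,\ 1)&\text{under full information},\\
(\bb^t,\ k)&\text{under bandit feedback}.
\end{cases}
\]

\textbf{Baseline.} A policy is a measurable map $\pi$ with
$\pi(\vv)\in\cB_\vv$. Let
\[
\OPT_{nb}=\max_\pi\sum_{t=1}^T\E\big[\ut^t_{\vv^t}(\pi(\vv^t))\big].
\]
The baseline $\OPT$ is the same maximum over the policies that respect the
budget, together with the option of always abstaining. We use only that
$\OPT\le\OPT_{nb}\le MT$.

\textbf{Performance Metric.} If $\mathsf{ALG}$ is the bidder's expected total
utility, the regret and the $\rho$-approximate regret are
\[
\Reg_{nb}(T)=\OPT_{nb}-\mathsf{ALG},\qquad
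\Reg_\rho(T)=\rho\cdot\OPT-\mathsf{ALG}.
\]

\section{No Budget Constraint}\label{sec:nb}

Define the loss of a pair by
\begin{equation}\label{eq:loss}
\ell^t_\vv(j,b)=\frac{1-(v_j-\alpha b)\,w^t(j,b)}{2M}\in\Big[0,\frac1M\Big],
\qquad\text{so that}\qquad
\ell^t_\vv(\bb)=\frac12-\frac{\ut^t_\vv(\bb)}{2M}.
\end{equation}
If $a\in O^t$, the bidder knows $\ell^t_\vv(a)$ for every context $\vv$.

\textbf{Overview of the Algorithm.} Fix $\eta>0$ and put $\gamma=e^{-\eta}$. At
the start of round $t$ the bidder holds a value $h^t_\vv(a)$ for each context
and pair. Initially $h^1_\vv(a)=0$, and
\begin{equation}\label{eq:hold}
h^{t+1}_\vv(a)=\begin{cases}
\gamma\,\ell^t_\vv(a)&\text{if }a\in O^t,\\
\gamma\,h^t_\vv(a)&\text{otherwise}.
\end{cases}
\end{equation}
In context $\vv$, the bid is drawn from the distribution
\begin{equation}\label{eq:hedge}
P^t_\vv(\bb)\propto\exp\Big(-\eta\sum_{s=1}^th^s_\vv(\bb)\Big),
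\qquad\bb\in\cB_\vv .
\end{equation}

The intuition is as follows. If a pair is observed with probability $q$ in each
round, each observation is held for $1/q$ rounds on average, so holding has the
effect of importance weighting. In fact $q$ changes over time. But the held
values are bounded, so $q$ can shrink by at most the factor $\gamma$ per round,
and the discount in \eqref{eq:hold} offsets this.

\begin{algorithm}[tbh]
\caption{No Budget Constraint (All Feedback Settings)}\label{alg:nb}
\begin{algorithmic}[1]
\For{$t=1,\dots,T$}
\State Observe $\vv^t$, draw $\bb^t\sim P^t_{\vv^t}$ with fresh randomness, and
submit it.
\State Observe $w^t$ on $O^t$ and apply \eqref{eq:hold}.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:nb}
For every $\cD$, Algorithm~\ref{alg:nb} with $\eta=\sqrt{M\log k/(\kappa T)}$
submits only NOB strategies and satisfies
\[
\Reg_{nb}(T)\le11\,M^{3/2}\sqrt{\kappa T\log k}.
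\]
\end{theorem}

\section{With Budget Constraint}\label{sec:budget}

Let $\rho\in(0,1)$. The guarantee we set out to prove is the following.

\begin{theorem}[{\citealp[Theorem~4.1]{GS}}]\label{thm:GS}
For every $\epsilon\in(0,1)$ there is a bidding algorithm that respects the
budget, uses $O(|\cV|M^2/\epsilon^3)$ time and space per round, and satisfies
\[
\Reg_\rho(T)\lesssim\frac M\rho+\frac{M\sqrt T}\rho+\mathsf R,
\]
where, with $L=\log(1/\epsilon)$,
\begin{itemize}
\item $\mathsf R=M^{3/2}\sqrt{TL}/\rho$ under full information;
\item $\mathsf R=M^2\sqrt{TL}/(\rho\epsilon^{3/2})$ under bandit feedback with
$\cD$ known;
\item $\mathsf R=M^2T^{2/3}L^{1/3}/(\rho\epsilon)+M^4L/(\rho\epsilon^3)$ under
bandit feedback with $\cD$ unknown.
\end{itemize}
\end{theorem}

\textbf{Overview of the Algorithm.} The bidder arranges the $T$ rounds in a
circle, picks a random arc of $\lfloor\rho T\rfloor$ rounds, and ignores all
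other rounds.

\begin{algorithm}[tbh]
\caption{Budget Constraint (All Feedback Settings)}\label{alg:budget}
\begin{algorithmic}[1]
\State Let $n=\lfloor\rho T\rfloor$. Draw $\theta$ uniformly from $[T]$ and set
$S=\{t\in[T]:(t+\theta)\bmod T<n\}$.
\State Run Algorithm~\ref{alg:nb} with horizon $n$ on the rounds in $S$. Abstain
in the other rounds.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:budget}
Algorithm~\ref{alg:budget} respects the budget on every run, never overbids, and
satisfies
\[
\Reg_\rho(T)\le\rho\cdot\OPT_{nb}-\mathsf{ALG}
\le M+11\,M^{3/2}\sqrt{\kappa\rho T\log k}.
\]
\end{theorem}

Appendix~\ref{apx:GS} deduces Theorem~\ref{thm:GS}.

\section{Large Number of Contexts}\label{sec:time}

\textbf{Key Idea.} The update \eqref{eq:hold} is stated for all contexts, but
each $h^t_\vv(j,b)$ is an affine function of $v_j$, and only its coefficients
need to be stored. The distribution \eqref{eq:hedge} is needed only for the
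context that occurs.

\begin{theorem}\label{thm:time}
Algorithms~\ref{alg:nb} and~\ref{alg:budget} can be run with
$O(M^2/\epsilon^2)$ arithmetic operations and stored numbers per round, whether
$\cV$ is finite or infinite.
\end{theorem}

\section{Conclusion}

The $\rho$-approximate guarantee for budgeted PAB bidding follows from a random
window and one exponential-weights learner. The window has a cost that this
guarantee does not measure: the bidder skips rounds even when money is left.
Primal-dual methods can do better on stochastic inputs \citep{CCK}. It would be
useful to know whether Algorithm~\ref{alg:nb}, used as a primal learner, yields
such improved guarantees for PAB auctions when $\cD$ is unknown.

{\small
\begin{thebibliography}{99}

\bibitem[Balseiro et~al.(2019)]{BGMMS}
S.~Balseiro, N.~Golrezaei, M.~Mahdian, V.~Mirrokni, and J.~Schneider.
Contextual bandits with cross-learning. In \emph{NeurIPS}, 2019.

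\bibitem[Balseiro and Gur(2019)]{BG}
S.~Balseiro and Y.~Gur. Learning in repeated auctions with budgets: Regret
minimization and equilibrium. \emph{Management Science}, 65(9), 2019.

\bibitem[Castiglioni et~al.(2022)]{CCK}
M.~Castiglioni, A.~Celli, and C.~Kroer. Online learning with knapsacks: The best
of both worlds. In \emph{ICML}, 2022. Extended version: arXiv:2202.13710.

\bibitem[Chen et~al.(2021)]{CKK}
X.~Chen, C.~Kroer, and R.~Kumar. Throttling equilibria in auction markets.
arXiv:2107.10923, 2021.

\bibitem[Chen et~al.(2022)]{Chen}
Z.~Chen, C.~Wang, Q.~Wang, Y.~Pan, Z.~Shi, Z.~Cai, Y.~Ren, Z.~Zhu, and X.~Deng.
Dynamic budget throttling in repeated second-price auctions.
arXiv:2207.04690, 2022.

\bibitem[Fikioris and Tardos(2023)]{FT}
G.~Fikioris and \'E.~Tardos. Approximately stationary bandits with knapsacks.
In \emph{COLT}, 2023. arXiv:2302.14686.

\bibitem[Freund and Schapire(1997)]{FS}
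Y.~Freund and R.~Schapire. A decision-theoretic generalization of on-line
learning and an application to boosting. \emph{J.\ Comput.\ Syst.\ Sci.},
55(1), 1997.

\bibitem[Galgana and Golrezaei(2023)]{GG}
R.~Galgana and N.~Golrezaei. Learning in repeated multi-unit pay-as-bid
auctions. arXiv:2307.15193, 2023.

\bibitem[Golrezaei and Sahoo(2026)]{GS}
N.~Golrezaei and S.~Sahoo. Learning to bid in discriminatory auctions with
budget constraints. In \emph{AISTATS}, 2026. arXiv:2606.29252.

\bibitem[Kalai and Vempala(2005)]{KV}
A.~Kalai and S.~Vempala. Efficient algorithms for online decision problems.
\emph{J.\ Comput.\ Syst.\ Sci.}, 71(3), 2005.

\bibitem[Koc\'ak et~al.(2014)]{KNVM}
T.~Koc\'ak, G.~Neu, M.~Valko, and R.~Munos. Efficient learning by implicit
exploration in bandit problems with side observations. In \emph{NeurIPS}, 2014.

\bibitem[Li and Tsuchiya(2026)]{LT}
M.~Li and T.~Tsuchiya. Minimax optimal regret bound for adversarial MDPs with
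unknown transitions. arXiv:2611.36511, 2026.

\bibitem[Neu and Bart\'ok(2013)]{NB}
G.~Neu and G.~Bart\'ok. An efficient algorithm for learning with semi-bandit
feedback. In \emph{ALT}, 2013. arXiv:1305.2732.

\bibitem[Neu and Valko(2014)]{NV}
G.~Neu and M.~Valko. Online combinatorial optimization with stochastic decision
sets and adversarial losses. In \emph{NeurIPS}, 2014. arXiv:2604.25269.

\bibitem[Schneider and Zimmert(2023)]{SZ}
J.~Schneider and J.~Zimmert. Optimal cross-learning for contextual bandits with
unknown context distributions. In \emph{NeurIPS}, 2023. arXiv:2401.01857.

\bibitem[Takimoto and Warmuth(2003)]{TW}
E.~Takimoto and M.~Warmuth. Path kernels and multiplicative updates.
\emph{JMLR}, 4, 2003.

\bibitem[van Erven et~al.(2025)]{EMOW}
T.~van Erven, J.~Mayo, J.~Olkhovskaya, and C.-Y.~Wei. An improved algorithm for
adversarial linear contextual bandits via reduction. In \emph{NeurIPS}, 2025.
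arXiv:2508.11931.

\end{thebibliography}}

\appendix

\section{Omitted Proofs}

\subsection{Proof of Theorem~\ref{thm:nb}}\label{apx:nb}

For $t\le T+1$, let $p^t_\vv(a)$ be the probability that $\bb\sim P^t_\vv$
contains the pair $a$.

\begin{lemma}\label{lem:hedge}
On every run, for every $\vv$, every $\bb\in\cB_\vv$, every pair $a$ and every
$t\in[T]$,
\begin{gather}
\sum_{s=1}^T\Big(\sum_{a'}p^s_\vv(a')h^s_\vv(a')-h^s_\vv(\bb)\Big)
\le\frac{M\log k}\eta,\label{eq:leader}\\
\gamma\,p^t_\vv(a)\le p^{t+1}_\vv(a)\le p^t_\vv(a)/\gamma.\label{eq:stable}
\end{gather}
\end{lemma}

\begin{proof}
Let $Z_s$ be the normalizing sum in \eqref{eq:hedge} for round $s$, and let
$Z_0=|\cB_\vv|\le k^M$. By Jensen's inequality,
\[
\log\frac{Z_{s-1}}{Z_s}
=\log\E_{\bb'\sim P^s_\vv}\big[e^{\eta h^s_\vv(\bb')}\big]
\ge\eta\sum_{a'}p^s_\vv(a')h^s_\vv(a').
\]
Summing over $s$ and using $\log Z_T\ge-\eta\sum_sh^s_\vv(\bb)$ gives
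\eqref{eq:leader}. Next, $h^{t+1}_\vv(\bb')\in[0,1]$ for every $\bb'$. So from
round $t$ to round $t+1$ each weight in \eqref{eq:hedge}, and hence each sum of
weights, is multiplied by a factor in $[\gamma,1]$. Since $p^t_\vv(a)$ is a
ratio of two such sums, \eqref{eq:stable} follows.
\end{proof}

We discard each pair that belongs to a strategy of $\cB_\vv$ only for a
$\cD$-null set of contexts $\vv$, and we discard those contexts too. Let $\E_t$
be expectation given the history before $\vv^t$ is drawn. That history
determines $h^t_\vv$ and $p^t_\vv$ for all $\vv$. Given it, $a\in O^t$ with
probability
\[
q^t(a)=1\ \text{ (full information)},\qquad
q^t(a)=\E_{\vv\sim\cD}[p^t_\vv(a)]\ \text{ (bandit feedback)}.
\]
In both cases $q^t$ also satisfies \eqref{eq:stable}. As $P^1_\vv$ is uniform,
$q^t(a)\ge\gamma^Tq^1(a)>0$. Put $r^t_\vv(a)=p^t_\vv(a)/q^t(a)$. On every run
and for every $t\le T+1$,
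\begin{equation}\label{eq:kappa}
\sum_a\E_{\vv\sim\cD}[r^t_\vv(a)]\le M\kappa .
\end{equation}
Indeed, the sum equals $M$ under full information, and under bandit feedback
each of its at most $Mk$ terms equals $1$. From here on the feedback settings
are treated alike.

\begin{lemma}\label{lem:bias}
Fix a context $\vv$ and a pair $a$, and drop both from the notation. Then
\[
\E\sum_{t=1}^T(\ell^t-h^t)\ge0
\qquad\text{and}\qquad
\E\sum_{t=1}^Tp^t(\ell^t-h^t)
\le\frac1M\,\E\Big[r^{T+1}+3\eta\sum_{t=1}^Tr^t\Big].
\]
\end{lemma}

\begin{proof}
By \eqref{eq:hold}, $\E_t[h^{t+1}/\gamma]=q^t\ell^t+(1-q^t)h^t$. Equivalently,
\begin{equation}\label{eq:key}
\ell^t-h^t=\E_t\Big[\frac{h^{t+1}}{\gamma q^t}-\frac{h^t}{q^t}\Big].
\end{equation}
Since $\gamma q^t\le q^{t+1}$, the bracket is at least
$h^{t+1}/q^{t+1}-h^t/q^t$. Since $h^1=0$, these terms sum to
$h^{T+1}/q^{T+1}\ge0$. This proves the first claim.

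For the second claim, multiply \eqref{eq:key} by $p^t$:
\[
p^t(\ell^t-h^t)
=\E_t\Big[\big(r^{t+1}h^{t+1}-r^th^t\big)
+\Big(\frac{r^t}\gamma-r^{t+1}\Big)h^{t+1}\Big].
\]
The first terms in the bracket sum to $r^{T+1}h^{T+1}\le r^{T+1}/M$. Applying
\eqref{eq:stable} to $p$ and to $q$ gives $r^{t+1}\ge\gamma^2r^t$. Also
$0\le h^{t+1}\le\gamma/M$. Hence the second term is at most
$(1-\gamma^3)r^t/M\le3\eta r^t/M$.
\end{proof}

\noindent\textbf{Regret Analysis.} Let $\pi$ attain $\OPT_{nb}$ and fix $\vv$.
Take the expectation of \eqref{eq:leader} with $\bb=\pi(\vv)$. Then replace $h$
by $\ell$, using the first claim of Lemma~\ref{lem:bias} for the pairs of
$\pi(\vv)$ and the second claim for all pairs. This gives
\[
\E\sum_{t=1}^T\Big(\sum_ap^t_\vv(a)\ell^t_\vv(a)-\ell^t_\vv(\pi(\vv))\Big)
\le\frac{M\log k}\eta
+\frac1M\sum_a\E\Big[r^{T+1}_\vv(a)+3\eta\sum_{t=1}^Tr^t_\vv(a)\Big].
\]
Now average over $\vv\sim\cD$. Because $\vv^t$ has law $\cD$ and is independent
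of the earlier history, the left side becomes
$\E\sum_t\big(\ell^t_{\vv^t}(\bb^t)-\ell^t_{\vv^t}(\pi(\vv^t))\big)$, which is
$\Reg_{nb}(T)/(2M)$ by \eqref{eq:loss}. By \eqref{eq:kappa},
\begin{equation}\label{eq:final}
\frac{\Reg_{nb}(T)}{2M}\le\frac{M\log k}\eta+\kappa(1+3\eta T).
\end{equation}
With the stated $\eta$, this reads
$\Reg_{nb}(T)\le8M^{3/2}\sqrt{\kappa T\log k}+2M\kappa$. If $\kappa\le T$, then
$2M\kappa\le3M^{3/2}\sqrt{\kappa T\log k}$ because $k\ge2$, and the theorem
follows. If $\kappa>T$, it follows from
$\Reg_{nb}(T)\le MT\le M\sqrt{\kappa T}$.\qed

\subsection{Proof of Theorem~\ref{thm:budget}}\label{apx:budget}

The bidder takes part in $|S|=n$ rounds and so pays at most $Mn\le\rho MT$. Let
$\pi$ attain $\OPT_{nb}$, let $u_t=\E[\ut^t_{\vv^t}(\pi(\vv^t))]$, and let
$R(n)$ be the bound of Theorem~\ref{thm:nb} for horizon $n$, with $R(0)=0$.
Given $\theta$, the rounds in $S$ have fixed competing bids and i.i.d.\
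contexts, so the bidder earns at least $\sum_{t\in S}u_t-R(n)$ in expectation.
Each round lies in $S$ with probability $n/T\ge\rho-1/T$. Therefore
\[
\mathsf{ALG}\ge\frac nT\,\OPT_{nb}-R(n)\ge\rho\cdot\OPT_{nb}-M-R(n).
\]
The theorem follows from $n\le\rho T$ and $\OPT\le\OPT_{nb}$.\qed

\subsection{Proof of Theorem~\ref{thm:time}}

By \eqref{eq:loss} and \eqref{eq:hold}, both $h^t_\vv(j,b)$ and
$\sum_{s\le t}h^s_\vv(j,b)$ are affine in $v_j$, with coefficients that do not
depend on $\vv$. We store these four coefficients for each pair and update them
in $O(Mk)$ operations per round.

To sample from $P^t_\vv$, let $f_j(b)=\exp(-\eta\sum_{s\le t}h^s_\vv(j,b))$. For
$c\in G$ and each multiple $z$ of $\epsilon$ in $[0,M]$, set
$\Gamma_{M+1}(c,z)=1$ and, for $j=M,\dots,1$,
\[
\Gamma_j(c,z)=\sum_{b\in G:\ b\le c,\ z+b\le W_j}f_j(b)\,\Gamma_{j+1}(b,z+b).
\]
Start from $(c,z)=(\max G,0)$. For $j=1,\dots,M$, draw $b_j$ in proportion to
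the terms of $\Gamma_j(c,z)$ and move to $(b_j,z+b_j)$. The possible outputs are
exactly the strategies in $\cB_\vv$. The probability of $\bb$ telescopes to
$\prod_jf_j(b_j)/\Gamma_1(\max G,0)$, so the output has law $P^t_\vv$. For each
of the $O(M^2k)$ choices of $(j,z)$, the values $\Gamma_j(\cdot,z)$ are the
prefix sums of a list of length $k$. The total cost is
$O(M^2k^2)=O(M^2/\epsilon^2)$.\qed

\subsection{Proof of Theorem~\ref{thm:GS}}\label{apx:GS}

Let $\epsilon\le\frac12$, so that $k\le2/\epsilon$ and $\log k\le2L$. By
Theorems~\ref{thm:budget} and~\ref{thm:time}, Algorithm~\ref{alg:budget} meets
the requirements on budget, time and space. Under full information,
$\Reg_\rho(T)\lesssim M+M^{3/2}\sqrt{TL}$, which gives the first bound. Under
bandit feedback, $\Reg_\rho(T)\lesssim M+M^{3/2}\sqrt{TL/\epsilon}$, whether or
not $\cD$ is known. This gives the second bound. It also gives the third,
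because $\sqrt{L/\epsilon}\le L^{1/3}/\epsilon$. The degenerate case
$\epsilon>\frac12$ is covered in Appendix~\ref{apx:coarse}.\qed

\section{Omitted Details}

\subsection{Grids with One Positive Bid}\label{apx:coarse}

If $\epsilon>\frac12$, then $G=\{0,\epsilon\}$. This case needs attention only
because $L\to0$ as $\epsilon\to1$, while $\log k=\log2$. To obtain
Theorem~\ref{thm:GS} as literally stated, we replace \eqref{eq:hedge} by a
perturbed-leader rule in the style of \citet{KV}, for which
Lemma~\ref{lem:hedge} holds with $1$ in place of $M\log k$.

Fix $\vv$. We have $\cB_\vv=\{\bb_0,\dots,\bb_m\}$ for some $m\le M$, where
$\bb_i$ bids $\epsilon$ on the first $i$ units and $0$ on the rest. Put
$H^t(i)=M\eta\sum_{s\le t}h^s_\vv(\bb_i)$. In round $t$, draw a fresh $\xi$ with
density $\frac12e^{-|\xi|}$ and submit $\bb_{i_t(\xi)}$, where $i_t(\xi)$ is the
largest minimizer of $H^t(i)-\xi i$. This takes $O(M)$ operations.

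Fix a run and a number $\xi$, and let $\mu_t=\min_i(H^t(i)-\xi i)$. Then
\[
M\eta\,h^t_\vv(\bb_{i_t(\xi)})\le\mu_t-\mu_{t-1}
\qquad\text{and}\qquad
\mu_T-\mu_0\le H^T(i)+M|\xi|\quad\text{for all }i.
\]
Summing over $t$ and integrating over $\xi$ gives \eqref{eq:leader} with right
side $1/\eta$.

For $1\le j\le m$, the $j$th bid equals $\epsilon$ exactly when
\[
\xi\ge\min_{i\ge j}\,\max_{i'<j}\,\frac{H^t(i)-H^t(i')}{i-i'}.
\]
This threshold is $0$ in round $1$, so $q^1>0$ as before. It moves by at most
$\eta$ per round, because $|h^t_\vv(\bb_i)-h^t_\vv(\bb_{i'})|\le(i-i')/M$. Such
a shift changes the density of $\xi$ by a factor in $[\gamma,1/\gamma]$, which
gives \eqref{eq:stable} for $(j,\epsilon)$ and $(j,0)$. For $j>m$ the $j$th bid
is always $0$.

The rest of Appendix~\ref{apx:nb} now gives \eqref{eq:final} with $1$ in place
of $M\log k$. With $\eta=1/\sqrt T$ and $\kappa\le2$ we get
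$\Reg_{nb}(T)\le18M\sqrt T$. Appendix~\ref{apx:budget} then gives
$\Reg_\rho(T)\le M+18M\sqrt{\rho T}$, which is within the first two terms of
Theorem~\ref{thm:GS} in all three settings.

\subsection{Adaptive Competing Bids}\label{apx:adaptive}

The bounds extend to competing bids that depend on earlier rounds, with regret
measured in expectation against each fixed policy $\pi$. Appendix~\ref{apx:nb}
is unchanged once $w^t$ is counted as part of the history before $\vv^t$ is
drawn.

Such an adversary could detect the window, so we replace it by independent coins
of bias $\rho$, one per round, and bid at the first $n$ heads. If the number $N$
of heads is less than $n$, we complete the learner's horizon with fictitious
auctions in which no bid wins. The coins do not depend on the contexts, so
Theorem~\ref{thm:nb} applies to these $n$ auctions. Each coin is independent of
$(\vv^t,w^t)$ in its own round, so the rounds with heads carry exactly a $\rho$
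fraction of the expected utility of $\pi$. Stopping after $n$ heads loses at
most $M\,\E[(N-n)^+]\le M(1+\sqrt{\rho T})$. Thus Theorem~\ref{thm:budget} holds
with an extra term $M\sqrt{\rho T}$, and Theorem~\ref{thm:GS} holds as stated.

\end{document}
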